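# Reach and Limits of Threshold Selection for Bit Flipping Decoding of $(v,w)$-regular Expander Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annechini, Barenghi and Pelosi improve the parallel bit flipping decoder by choosing its thresholds from syndrome weights. We ask how much any choice of thresholds can achieve against worst-case errors, with no cap on the number of iterations. We consider parity-check matrices of column weight $v$ in which every set $A$ of at most $K$ columns meets at least $(1-\varepsilon)v|A|$ rows, and state radii for fixed $\varepsilon$, up to $o(K)$.

For $\varepsilon<1/4$, the larger of $v/2$ and an explicit affine function of the syndrome weight is a threshold that corrects $(1-\varepsilon)(2+\varepsilon)K/(9\varepsilon)$ errors. For $\varepsilon<1/3$, thresholds chosen from trial iterations correct $2K/(9\varepsilon)$ errors. Both radii exceed the largest ones we know of in the literature for efficient decoders of these codes.

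Conversely, for suitable large $v$ and odd row weight $w$, we construct codes with an error of weight arbitrarily close to $5K/(21\varepsilon)$ that no threshold sequence corrects, although the minimum distance allows $K/(4\varepsilon)$. Finally, for all $w>v\ge5$ and $\varepsilon=1/3+2/(3v)$, we construct codes of linear distance with a double error that no threshold sequence corrects.

## I. Introduction

A binary code of length $n$ is $(v,w)$-regular if it has a parity-check matrix $H$ with $v$ ones in each column and $w$ ones in each row. Given the syndrome $s=He^{\mathtt T}$ of an unknown error $e$, Gallager's parallel bit flipping decoder [1] builds an estimate $\bar e$ as follows.

> **Algorithm 1 (bit flipping).** Set $\bar e=0$. While $s\neq0$:
> 1. For each position $j$, count the unsatisfied parity checks $\mathtt{upc}_j$ that involve $j$.
> 2. Obtain an integer threshold $\mathtt{th}$ from a selection rule.
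> 3. For all $j$ with $\mathtt{upc}_j\ge\mathtt{th}$, flip $\bar e_j$ and add column $j$ of $H$ to $s$.

The positions where $\bar e$ and $e$ differ are the *discrepancies*. A threshold sequence *corrects* $e$ if some iteration leaves no discrepancy.

Our starting point is the work of Annechini, Barenghi and Pelosi [2], who treat step 2 as the object to optimize. Extending their model in [3], they select the thresholds of two iterations as functions of syndrome weights, so as to minimize the modeled decoding failure rate (DFR). They observe that the best first threshold is close to linear in the syndrome weight. Thresholds depending on this weight were studied by Chaulet and Sendrier [4], and BIKE [5] uses an affine function of it, bounded below by a majority threshold. The authors of [2] also compare their rule with the best thresholds found a posteriori from simulations. This raises the question of what limits *every* rule, even one that knows the error.

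We study this question for worst-case errors, under the standard hypothesis for proving that the DFR is zero. Call $H$ *$(K,\varepsilon)$-expanding* if every set $A$ of at most $K$ columns meets at least $(1-\varepsilon)v|A|$ rows.

Sipser and Spielman [6] showed that majority bit flipping corrects $\Omega(K)$ errors if $\varepsilon<1/4$. Linear programming [7] and Viderman's erasure-based decoder [8] reach $\varepsilon<1/3$, up to terms of order $1/v$, with radius about $\frac{1-3\varepsilon}{1-2\varepsilon}K$. Chen, Cheng, Li and Ouyang [9] proved that the minimum distance is at least about $K/(2\varepsilon)$, and that this is tight. Combining flips, erasures and guessing, they obtained linear-time decoders with radius arbitrarily close to $\kappa K/\varepsilon$, where

$$
\kappa=\begin{cases}(\sqrt2-1)/2 & \text{if } \varepsilon<(3-2\sqrt2)/2,\\ (1-2\varepsilon)/4 & \text{if } (3-2\sqrt2)/2\le\varepsilon<1/8,\\ 3/16 & \text{if } 1/8\le\varepsilon<1/4.\end{cases}\tag{1}
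$$

The later work on Tanner codes [10], [11] does not enlarge these radii when the inner code is a single parity check.

**Contributions.** We leave Algorithm 1 unchanged and vary only its thresholds. Radii are given for fixed $\varepsilon$ and $K\to\infty$.

- For $\varepsilon<1/4$, a rule of the shape used in BIKE has radius $(1-\varepsilon)(2+\varepsilon)K/(9\varepsilon)$ (Theorem 1). This exceeds (1) on the whole range, without guessing or erasure decoding.
- For $\varepsilon<1/3$, a rule that inspects a bounded number of trial iterations at a time has radius $2K/(9\varepsilon)$ (Theorem 2).
- The constants $1/4$ and $1/3$ are critical (Theorem 3). For even $v\ge10$, rules that read only the current syndrome weight and output thresholds of at least $2$ can fail on at most two errors at $\varepsilon=1/4$. For $v\ge5$, all rules can fail on two errors at $\varepsilon=1/3+2/(3v)$.
- Over all $v$ and $w$, no constant threshold of at least $2$ guarantees a radius above $K/(6\varepsilon)$. No rule whatsoever guarantees one above $5K/(21\varepsilon)$, or above $(2-4\varepsilon)K$ if $1/4<\varepsilon\le1/3$ (Theorem 4). These examples have large $v$ and odd $w$.

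Thus, for each $\varepsilon<1/3$, our second rule attains at least $14/15$ of the best radius that threshold selection can guarantee from $K$ and $\varepsilon$ alone. The fraction tends to $1$ as $\varepsilon\to1/3$. These are worst-case statements, and they do not bear on the two-iteration DFR figures that [2] reports for cryptographic parameters.

## II. Preliminaries

For a set $A$ of columns, let $\mathrm{col}(A)$ be $v|A|$ minus the number of rows that $A$ meets. A row meeting $A$ in $a$ positions contributes $(a-1)^+=\max\{a-1,0\}$ to this number of *collisions*. The matrix is $(K,\varepsilon)$-expanding exactly when $\mathrm{col}(A)\le\varepsilon v|A|$ for $|A|\le K$. Throughout, $K$ is a positive integer and

$$\gamma=\varepsilon+1/\sqrt K .$$

At the start of an iteration, $D$ denotes the set of discrepancies and $d=|D|$. The current syndrome is the sum of the columns in $D$. We normalize its weight and the counters as $\sigma=\mathtt{wt}(s)/v$ and $c_j=\mathtt{upc}_j/v$. Every unsatisfied row meets $D$, so

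$$\sigma\le d,\qquad \sum_{j\in D}(1-c_j)\le d-\sigma. \tag{2}$$

In [9], large sets are controlled by applying expansion to a uniformly random subset. We refine this idea by sampling discrepancies and correct positions at different rates.

**Lemma 1.** *Let $H$ be $(K,\varepsilon)$-expanding, let $d\ge1$, and let $F$ be a set of positions disjoint from $D$. If $p\in(0,1]$, $q\in[0,1]$ and $\mu=pd+q|F|\le K$, then*

$$\frac{p^2}{2}(d-\sigma)+pq\sum_{j\in F}c_j<\gamma\mu .$$

*Proof.* Form $A$ by keeping each element of $D$ with probability $p$ and each element of $F$ with probability $q$, independently. Then $|A|$ has mean $\mu$ and variance at most $\mu$. One column adds at most $v$ collisions, so

$$\mathrm{col}(A)\le\varepsilon v|A|+v(|A|-K)^+ .$$

If $\mu\ge K/2$, then $\mathbb E(|A|-K)^+\le\mathbb E(|A|-\mu)^+\le\sqrt\mu/2$. If $\mu<K/2$, the inequality $(|A|-K)^+\le(|A|-\mu)^2/(4(K-\mu))$ bounds the same expectation by $\mu/(2K)$. Both bounds are below $\mu/\sqrt K$, so $\mathbb E\,\mathrm{col}(A)<\gamma v\mu$.

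For a lower bound, take a row with $a$ positions in $D$ and $b$ in $F$, of which $X$ and $Y$ are kept. It contributes

$$(X+Y-1)^+\ge(X-1)^++Y\,\mathbf 1_{\{X\ge1\}} .$$

If $a\ge2$, the first term has mean at least $(a-1)p^2\ge ap^2/2$. Rows with $a=1$ are unsatisfied, so the values $a\ge2$ sum to at least $v(d-\sigma)$. If $a$ is odd, the second term has mean at least $pqb$, and over these rows $b$ sums to $v\sum_{j\in F}c_j$. Summing over all rows proves the claim. ∎

Taking $F=\emptyset$ and $p=\min\{1,K/d\}$ gives

$$\sigma\ge d\,\big(1-2\gamma\max\{1,d/K\}\big), \tag{3}$$

which recovers the asymptotic distance bound of [9].

For the constructions we need the standard existence result for expanders [12, Ch. 8]. It is proved for the configuration model, which has no repeated edge with probability bounded away from zero.

**Fact 1.** *Fix $w>v\ge3$ and $\varepsilon'>1/v$. There is $\alpha>0$ such that, for all large $n$ with $w\mid nv$, some $(v,w)$-regular matrix with $n$ columns is $(\lfloor\alpha n\rfloor,\varepsilon')$-expanding.*

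## III. Thresholds from the Syndrome Weight

This section and the next use only the column weight of $H$. Define

$$f=\frac{(1-\gamma)K}{3},\qquad t_A=\frac{(1-\gamma)(2+\gamma)K}{9\gamma}.$$

**Theorem 1.** *Let $H$ be $(K,\varepsilon)$-expanding with $\gamma<1/4$. With the threshold*

$$\mathtt{th}=\left\lceil\max\left\{\frac v2,\ \frac{\mathtt{wt}(s)-vf}{t_A-f}\right\}\right\rceil,$$

*where $s$ is the current syndrome, Algorithm 1 corrects every error of weight less than $t_A$ in $O(\log t_A)$ iterations. The implied constant depends only on $\gamma$.*

*Proof.* Put

$$p_1=\frac{3\gamma}{1-\gamma},\qquad p_2=\frac{6\gamma}{1+2\gamma},\qquad \sigma_0=\frac{t_A+f}{2}=\frac{(1-\gamma)(1+2\gamma)K}{9\gamma}.$$

Since $\gamma<1/4$, we have $p_1<4\gamma<p_2<1$. Direct substitution gives

$$p_1f=\gamma K,\qquad p_1t_A=K-f,\qquad p_1(t_A-f)=2f, \tag{4}$$

and shows that $p_1$ and $p_2$ are the two roots of $pK-p^2\sigma_0=2\gamma K$.

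Consider an iteration with $1\le d<t_A$. Position $j$ is flipped exactly when $c_j\ge\theta$, where

$$\theta=\max\left\{\frac12,\ \frac{\sigma-f}{t_A-f}\right\}<1 .$$

Let $M$ be the set of discrepancies that are not flipped, and $F$ the set of correct positions that are flipped. The iteration leaves $d'=|M|+|F|$ discrepancies. By (2),

$$(1-\theta)|M|\le d-\sigma. \tag{5}$$

By Lemma 1, for all real $p\in(0,1]$ and $b\in[0,|F|]$ with $pd+b\le K$,

$$\frac{p^2}{2}(d-\sigma)+p\theta b<\gamma(pd+b). \tag{6}$$

*Case 1: $\sigma\ge\sigma_0$.* Here $\sigma=f+\theta(t_A-f)$. Writing $\Delta=t_A-d$, we get $d-\sigma=(1-\theta)(t_A-f)-\Delta$. As $\theta\ge1/2$, (5) yields

$$|M|\le t_A-f-2\Delta .$$

Now take $p=p_1$ and $b=f+p_1\Delta$. By (4), $pd+b=K$, and the left side of (6) equals

$$(1-\theta)p_1f+\theta p_1f+p_1^2\Delta\left(\theta-\tfrac12\right)\ge\gamma K .$$

This would contradict (6) if $b\le|F|$. Hence $|F|<f+p_1\Delta$, and

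$$t_A-d'>(2-p_1)(t_A-d). \tag{7}$$

*Case 2: $\sigma<\sigma_0$.* Here $\theta=1/2$. Consider the interval $I=[(K-|F|)/d,\ K/d]$. For $p\in I\cap(0,1]$ we may take $b=K-pd$ in (6), which becomes

$$pK-p^2\sigma<2\gamma K .$$

On $[p_1,p_2]$, however, $pK-p^2\sigma\ge pK-p^2\sigma_0\ge2\gamma K$. So $I$ is disjoint from $[p_1,p_2]$. Its right endpoint exceeds $p_1$ by (4), and therefore all of $I$ lies to the right of $p_2$.

We can thus apply (6) with $p=\min\{1,(K-|F|)/d\}>p_2$ and $b=|F|$. Together with (5), it gives

$$\frac{p^2}{4}|M|+\left(\frac p2-\gamma\right)|F|<\gamma pd .$$

Since $4\gamma<p\le1$, the coefficient of $|F|$ is at least $p^2/4$. Hence

$$d'<\frac{4\gamma}{p_2}\,d=\frac{2(1+2\gamma)}{3}\,d. \tag{8}$$

In both cases $d'<d$, so $t_A-d\ge1$ after the first iteration. By (7) and (8), each case occurs $O(\log t_A)$ times. ∎

**Running time.** For fixed $v$ and $w$, an iteration with a positive threshold takes time $O(\mathtt{wt}(s))$ if the unsatisfied checks are kept in a list. If the error weight is at most $(1-\eta)t_A$ for a fixed $\eta>0$, Case 1 occurs $O(1)$ times. The costs of Case 2 form a geometric series, so decoding takes linear time.

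## IV. Thresholds from Trial Iterations

We first show that a useful threshold always exists, and then how to find one without knowing the error. Let $\gamma<1/3$, fix an integer $t$ with $1\le t<t_B=2K/(9\gamma)$, and define

$$\rho=\max\{3\gamma,\ t/t_B\}<1,\qquad Q=\left\lceil\frac{2}{1-\rho}\right\rceil,\qquad \mathcal T=\{\lceil iv/Q\rceil:1\le i\le Q\}.$$

The next proof averages over thresholds, as in the usual analysis of generalized minimum distance decoding [13].

**Lemma 2.** *Let $H$ be $(K,\varepsilon)$-expanding. If $1\le d\le t$, some threshold in $\mathcal T$ leaves at most $(1+\rho)d/2$ discrepancies.*

*Proof.* Let $F$ consist of the $d$ correct positions with the largest counters, or of all correct positions if there are fewer. Apply Lemma 1 with $p=\min\{1,2K/(3d)\}$ and $q=p/2$, so that $\mu\le3pd/2\le K$. With (2), we obtain

$$\sum_{j\in D}(1-c_j)+\sum_{j\in F}c_j<\frac{3\gamma d}{p}\le\rho d .$$

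Use the threshold $\lceil iv/Q\rceil$ with $i$ uniform in $\{1,\dots,Q\}$. Position $j$ is flipped with probability $\lfloor Qc_j\rfloor/Q$, which lies between $c_j-1/Q$ and $c_j$. The expected number of discrepancies left inside $D\cup F$ is therefore at most $(\rho+1/Q)d\le(1+\rho)d/2$.

Fix a threshold that meets this bound. If there are positions outside $D\cup F$, then $|F|=d>(1+\rho)d/2$, so some member of $F$ is not flipped. By the choice of $F$, no position outside $D\cup F$ is flipped either. ∎

**The look-ahead rule.** Let $\ell$ be the least integer with $((1+\rho)/2)^\ell\le1/36$, and group the iterations in blocks of $\ell$. At the start of a block:

1. Simulate every sequence in $\mathcal T^\ell$ from the current syndrome.
2. Discard the sequences whose net effect changes more than $9t/8$ bits of $\bar e$.
3. Execute a remaining sequence with the smallest final syndrome weight.

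Searching through a bounded number of guesses is a device taken from [9], and testing them by the number of unsatisfied checks appears in [10], [11].

**Theorem 2.** *Let $H$ be $(K,\varepsilon)$-expanding with $\gamma<1/3$, and let $1\le t<2K/(9\gamma)$. With the look-ahead rule, Algorithm 1 corrects every error of weight at most $t$ within $\ell(1+\lfloor\log_2t\rfloor)$ iterations.*

*Proof.* Suppose a block starts with $1\le d\le t$. By Lemma 2, some sequence leaves at most $d/36$ discrepancies. It changes at most $d+d/36\le9t/8$ bits, so it is not discarded. The executed sequence therefore ends with normalized syndrome weight $\sigma'\le d/36$.

By step 2, the executed sequence leaves $d'\le17t/8<17K/(36\gamma)$ discrepancies. Inequality (3) then gives $\sigma'\ge d'/18$. Hence $d'\le d/2$. ∎

The numbers $Q$ and $\ell$ depend only on $\rho$. For fixed $v$, $w$ and $\rho$, a simulated iteration increases the syndrome weight by at most a constant factor. A block thus costs $O(d)$, and decoding again takes linear time.

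## V. Errors that Threshold Selection Cannot Correct

We plant a matrix on which the decoder fails inside a regular expander. A planting of this kind is used in [9] to bound the distance. Here we must also control low thresholds, which flip bits far from the error, and we do so by symmetry.

A *core* is a matrix with column weight $v$ and row weights at most $w$. A *filler* is obtained from a $(v,w)$-regular, $(K,\varepsilon-1/v)$-expanding matrix by deleting some rows with pairwise disjoint supports. The columns that lose a row are its *ports*. By Fact 1, fillers with $O(K)$ columns exist if $\varepsilon v>2$.

A *completion* is a block diagonal arrangement of cores and fillers in which each port is then inserted into one core row, so that all core rows reach weight $w$. It is $(v,w)$-regular. If its cores are $(K,\varepsilon)$-expanding, so is the completion. Indeed, different blocks have disjoint rows, and $a\le K$ columns of a filler meet at least $(1-\varepsilon+1/v)va-a=(1-\varepsilon)va$ of its rows.

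**The critical expansion.** We begin with cores of constant size.

**Theorem 3.** *Fix $w>v$. For every $K$ there are $(v,w)$-regular matrices of length $O(K)$ of the following kinds.*

*(i) If $v\ge5$: a $(K,\frac13+\frac2{3v})$-expanding matrix with an error of weight $2$ that no threshold sequence corrects.*

*(ii) If $v\ge10$ is even: a $(K,\frac14)$-expanding matrix on which every rule that depends only on the current syndrome weight, and takes values at least $2$, fails on some error of weight at most $2$.*

In both cases $\varepsilon<1/2$, so the minimum distance exceeds $K$.

*Proof.* Both parts have $\varepsilon v>2$ and use the same completion of a core $G$. Take $w$ copies $G_1,\dots,G_w$ of $G$, and fix a filler with one deleted row and ports numbered $1,\dots,w$. For each row $i$ of $G$, of weight $w_i$, take $w-w_i$ copies of this filler. For each $h$, insert port $h$ of each such copy into row $i$ of $G_h$. The error is placed in $G_1$.

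(i) Let $u=\lfloor(v-1)/3\rfloor$, and let $m$ be the least even integer with $m\ge v-u$. The core has columns $x,x',g_1,\dots,g_m$ and the following rows:

- $u$ rows $\{x,g_1,\dots,g_m\}$ and $u$ rows $\{x'\}$, forming the *first class*;
- the rows $\{x,x',g_i\}$ for $1\le i\le v-u$, and enough rows $\{g_i\}$ to give every column weight $v$, forming the *second class*.

All row weights are odd and at most $v+1\le w$. Every column meets exactly $u$ rows of the first class.

To count the collisions of a set, add its columns one at a time, with $x$ and $x'$ first if present. These two together cause $v-u\le2(v+2)/3$ collisions, and each $g_i$ adds at most $u+1\le(v+2)/3$. So the core has the stated expansion.

Take the error $\{x,x'\}$ in $G_1$. The unsatisfied rows are those of the first class in $G_1$. We claim that, for any thresholds and at all times:

1. The estimate $\bar e$ is constant on each $G_h$.
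2. Fillers attached to rows of the same class carry identical estimates.

Both hold initially. Suppose they hold before an iteration. The syndrome bit of row $i$ of $G_h$ is the sum modulo $2$ of its initial value, $w_i$ times the estimate on $G_h$, and $w-w_i$ times the estimate on port $h$. Since every $w_i$ is odd, this bit depends only on $h$ and on the class of $i$.

All columns of $G_h$ therefore have the same counter. So do corresponding columns of fillers of the same class. Any threshold then preserves both properties. As the error is not constant on $G_1$, it is never corrected.

(ii) The core consists of two columns $x,x'$ sharing $v/2$ rows. Positions outside $G_1$ meet at most one row of $G_1$, so thresholds of at least $2$ never flip them. The errors $\{x\}$, $\{x'\}$ and $\{x,x'\}$ all have syndrome weight $v$. If the threshold for this weight exceeds $v/2$, the error $\{x,x'\}$ causes no flip. Otherwise the error $\{x\}$ makes the discrepancy alternate between $x$ and $x'$ forever. ∎

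In (i), all columns of $G_1$ have the same history of counters and flips. The error therefore also defeats decoders that give each position its own threshold as a common function of that history and of global information. This includes the Black-Gray decoders [14], which [2] mentions as an extension of its model.

**The largest radius.** We now need cores of size proportional to $K$. The next two lemmas are proved in Appendices A and B.

**Lemma 3.** *Let $w>v$ be odd and $\varepsilon v>2$. Let $G$ be a $(K,\varepsilon)$-expanding core with $m$ columns and odd row weights. There is a $(K,\varepsilon)$-expanding completion of length $O(K+m)$ that contains a copy of $G$ with the following property. For every error in that copy and every threshold sequence, the estimate on the copy evolves as if steps 1 and 3 of Algorithm 1 were applied to $G$ alone.*

To make all row weights odd, we *pad* a core: each row of even weight receives a new column, whose other $v-1$ rows are new and have weight one. A padding column adds at most one collision, so padding preserves $(K,\varepsilon)$-expansion.

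An *$N$-lift* of a matrix replaces each one by an $N\times N$ permutation matrix and each zero by a zero matrix. Each column $x$ becomes a set of $N$ columns, called its *fiber*.

**Lemma 4.** *Fix $m\ge2$ and $\delta\in(0,1)$, and let $v$ be large enough in terms of these. Take a matrix with $m$ columns of weight $v$, in which columns $x$ and $y$ share $W_{xy}$ rows. For every $N$ it has an $N$-lift in which every set $A$, with $a_x$ columns in the fiber of $x$, satisfies*

$$\mathrm{col}(A)\le\frac1N\sum_{x<y}W_{xy}\,a_xa_y+\delta v|A| .$$

**Theorem 4.** *Fix $\varepsilon\in(0,1/3]$ and $\eta>0$. There are arbitrarily large $v$ such that, for every odd $w>v$, each of the following holds for some $(v,w)$-regular, $(K,\varepsilon)$-expanding matrices of length $O(K)$, with $K$ arbitrarily large.*

*(i) Every constant threshold of at least $2$ fails on some error of weight at most $(\frac1{6\varepsilon}+\eta)K$.*

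*(ii) Some error of weight at most $(\frac5{21\varepsilon}+\eta)K$ is corrected by no threshold sequence.*

*(iii) If $\varepsilon>1/4$, some error of weight at most $(2-4\varepsilon+\eta)K$ is corrected by no threshold sequence.*

*Proof.* Choose $\delta$ small in terms of $\varepsilon$ and $\eta$. Then choose $v$ large and divisible enough for the constructions below, and finally a large even $t$. By Lemma 3, it suffices to give padded cores with $O(t)$ columns on which errors of weight $t$ are not corrected. If a core satisfies

$$\mathrm{col}(A)\le\kappa v|A|^2/t+\delta v|A|\quad\text{for all }A, \tag{9}$$

it is $(K,\varepsilon)$-expanding for $K=\lfloor(\varepsilon-\delta)t/\kappa\rfloor$, and then $t\le(\kappa/\varepsilon+\eta)K$.

(i) Take the direct sum of a $t$-lift of two columns sharing $2v/3$ rows and a $(t/2)$-lift of two columns sharing $v/3$ rows. By Lemma 4, we can ensure (9) with $\kappa=1/6$. Pad this core. Thresholds of at least $2$ never flip a padding column.

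If $\mathtt{th}\le2v/3$, let the error be one fiber of the first lift. Both fibers are flipped at every iteration, so the discrepancies alternate between them. If $\mathtt{th}>2v/3$, let the error be the whole second lift. Its counters equal $2v/3$, and nothing is flipped.

(ii) Start from $14$ columns, divided into classes $S$, $F$, $C$ of sizes $2$, $4$, $8$. The rows come in $v$ layers, each of which partitions the columns:

- $4v/7$ layers have two rows of type $SFF$ and four of type $CC$;
- $3v/7$ layers have one row of type $SS$ and four of type $FCC$.

Within each kind of layer, all possible partitions occur equally often. The values of $W_{xy}/v$ are then:

| $SS$ | $SF$ | $FF$ | $FC$ | $CC$ | $SC$ |
|---|---|---|---|---|---|
| $3/7$ | $2/7$ | $4/21$ | $3/28$ | $1/7$ | $0$ |

Take the $(t/2)$-lift from Lemma 4, and let $A$ have $a$, $b$, $c$ columns in the three classes. The sums of $a_xa_y$ over pairs within these classes are at most $a^2/4$, $3b^2/8$ and $c^2/2$. Hence

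$$\frac1v\sum_{x<y}W_{xy}a_xa_y\le\frac{3a^2+8ab+2b^2+3bc+2c^2}{28}\le\frac5{42}(a+b+c)^2 .$$

The last step follows from the identity

$$10(a+b+c)^2-3(3a^2+8ab+2b^2+3bc+2c^2)=(a-2b)^2+20ac+11bc+4c^2 .$$

So (9) holds with $\kappa=5/21$.

Pad the core, call the class of padding columns $P$, and let the error be the $t$ columns of class $S$. Suppose the discrepancy vector is constant on each class, with values $\beta_S,\beta_F,\beta_C,\beta_P\in\{0,1\}$. Rows of type $SFF$ have syndrome bit $\beta_S$, and rows of type $FCC$ have syndrome bit $\beta_F$. The other rows, of types $SSP$, $CCP$ and $P$, have syndrome bit $\beta_P$. The counters are therefore constant on classes:

$$7c_S=4\beta_S+3\beta_P,\quad 7c_F=4\beta_S+3\beta_F,\quad 7c_C=4\beta_P+3\beta_F,\quad 7c_P=7\beta_P .$$

Thus the discrepancy vector stays constant on classes. Starting from $1000$, the following table lists every change that a threshold can produce.

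| $\beta_S\beta_F\beta_C\beta_P$ | $7(c_S,c_F,c_C,c_P)$ | Possible new states |
|---|---|---|
| 1000 | (4, 4, 0, 0) | 0100, 0111 |
| 0100 | (0, 3, 3, 0) | 0010, 1011 |
| 0010 | (0, 0, 0, 0) | 1101 |
| 0111 | (3, 3, 7, 7) | 0100, 1000 |
| 1011 | (7, 4, 4, 7) | 0010, 0100 |
| 1101 | (7, 7, 7, 7) | 0010 |

These six states form a closed set that does not contain $0000$.

(iii) Let $m\ge1/\delta$ be a multiple of $4$, fixed before $v$, and take columns $x,x',g_1,\dots,g_m$. The rows are as follows:

- Each of $v/2$ layers splits the $g_i$ into two halves, one forming a row with $x$ and the other a row with $x'$. All splits occur equally often.
- Each row $\{x,x',g_i\}$ occurs $v/(2m)$ times.
- Rows $\{g_i\}$ bring all column weights to $v$.

Take the $(t/2)$-lift from Lemma 4, and let the error be the fibers of $x$ and $x'$. All counters equal $v/2$, so a threshold flips either nothing or everything. All row weights are odd, so flipping everything complements the syndrome and leaves all counters at $v/2$. The error is never corrected.

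It remains to bound the collisions. The overlap is $v/2$ between $x$ and $x'$, is $v/4+v/(2m)$ between either of them and a $g_i$, and is at most $v/4$ between two $g_i$. Lemma 4 gives

$$\mathrm{col}(A)\le\left(1+\frac1m\right)\frac{v|A|^2}{4t}+\delta v|A| ,$$

which is at most $(\frac14+2\delta)v|A|$ when $|A|\le t$.

If $|A|>t$, apply this bound to $t$ columns of $A$ that include all its erroneous ones. Every other column has at most $(\frac12+\delta)v$ rows of weight above one, so

$$\mathrm{col}(A)\le\left(\frac12-\frac{t}{4|A|}+2\delta\right)v|A| .$$

For $2\delta\le\varepsilon-1/4$, the core is thus $(K,\varepsilon)$-expanding with $K=\lfloor t/(2-4\varepsilon+8\delta)\rfloor$. ∎

## VI. Numerical Comparison

Table I evaluates the bounds as multiples of $K$, for $K\to\infty$. The two upper bounds concern guarantees that hold for all $v$ and $w$.

**Table I. Worst-case decoding radii divided by $K$.**

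| $\varepsilon$ | Constant threshold $\ge2$, at most | Decoders of [8], [9] | Theorem 1 | Theorem 2 | Any thresholds, at most | Half the distance bound |
|---|---|---|---|---|---|---|
| 0.01 | 16.67 | 20.71 | 22.11 | 22.22 | 23.81 | 25.00 |
| 0.05 | 3.333 | 4.142 | 4.328 | 4.444 | 4.762 | 5.000 |
| 0.10 | 1.667 | 2.000 | 2.100 | 2.222 | 2.381 | 2.500 |
| 0.20 | 0.833 | 0.938 | 0.978 | 1.111 | 1.190 | 1.250 |
| 0.30 | 0 | 0.250 | n/a | 0.741 | 0.794 | 0.833 |
| 0.33 | 0 | 0.029 | n/a | 0.673 | 0.680 | 0.758 |

The improvement over (1) holds for every $\varepsilon<1/4$. The coefficient $(1-\varepsilon)(2+\varepsilon)/9$ of Theorem 1 is decreasing. It is at least $0.21$ for $\varepsilon\le1/10$, where (1) is below $0.208$. It exceeds $0.206$ on $[1/10,1/8]$, where (1) is at most $0.2$. It reaches $3/16$ only at $\varepsilon=1/4$.

As $\varepsilon$ increases to $1/3$, the radius $\frac{1-3\varepsilon}{1-2\varepsilon}K$ vanishes, whereas Theorems 2 and 4(iii) both give $2K/3$. For any fixed $\varepsilon>1/3$ and large $v$, Theorem 3(i) allows a guarantee of at most one error. The best radius of threshold selection therefore drops from $2K/3$ to a constant at expansion $2/3$. Its exact value for $\varepsilon<1/3$, between $2K/(9\varepsilon)$ and $5K/(21\varepsilon)$, remains open.

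## Appendix A. Completion by Twin Fillers

We prove Lemma 3. Let $w_i$ be the weight of row $i$ of $G$. Each $w-w_i$ is even, and $G$ has at most $vm$ rows, so $R=\sum_i(w-w_i)/2$ is $O(m)$.

By Fact 1, there is a $(v,w)$-regular, $(K,\varepsilon-1/v)$-expanding matrix with $O(K+m)$ columns and at least $vwR$ rows. Each of its rows intersects at most $w(v-1)$ others, so we can greedily select $R$ rows with disjoint supports. Deleting them gives a filler with $wR$ ports.

Take $w$ copies of $G$ and two copies of this filler. Distribute the ports of the first filler so that row $i$ of every copy of $G$ receives $(w-w_i)/2$ of them. Insert each port of the second filler into the same row as its twin. This is a completion of length $O(K+m)$.

The fillers contain no error and start with equal estimates. While their estimates are equal, twin columns have equal counters, so any threshold keeps the estimates equal. Their contributions to each core row therefore cancel at all times. The syndrome bits of a copy of $G$, and hence its counters and flips, depend only on its own discrepancies and on the thresholds. ∎

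## Appendix B. Collisions in Random Lifts

We prove Lemma 4. Choose all permutations independently and uniformly, and put $\zeta=\delta/m\le1/2$.

Fix columns $x\ne y$ and nonempty subsets of their fibers, of sizes $a_x$ and $a_y$. Let $X_{xy}$ count the lifted rows that meet both subsets. It is a sum of $W_{xy}$ independent hypergeometric variables, with total mean $\mu=W_{xy}a_xa_y/N$.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable [15, Theorem 4]. The Chernoff bound therefore gives, for $\lambda>0$,

$$\Pr(X_{xy}\ge\mu+\lambda)\le e^{\lambda}(1+\lambda/\mu)^{-(\mu+\lambda)}\le(1+\lambda/\mu)^{-\lambda/2},$$

where the second step uses $\ln(1+z)\ge2z/(2+z)$ for $z\ge0$.

Let $k=a_x+a_y$, $\xi=2N/k\ge1$ and $\lambda=\zeta vk$. Since $\mu\le vk/(2\xi)$, Bernoulli's inequality gives

$$1+\lambda/\mu\ge1+2\zeta\xi\ge(1+\xi)^{2\zeta}.$$

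The probability above is thus at most $(1+\xi)^{-\zeta^2vk}$.

There are at most $\binom{2N}{k}\le(e\xi)^k$ choices of the two subsets with total size $k$. Take $v$ so large that $2^{\zeta^2v-1}\ge em^2$. The probability that some choice of total size $k$ has $X_{xy}\ge\mu+\lambda$ is then at most $m^{-2k}$. Summing over $k\ge1$ and over the pairs $x,y$ gives at most $\binom m2/(m^2-1)<1$.

Hence some lift satisfies

$$X_{xy}\le W_{xy}a_xa_y/N+\zeta v(a_x+a_y)$$

for all pairs and all subsets. A lifted row contains at most one column of each fiber, and $(a-1)^+\le\binom a2$. Therefore $\mathrm{col}(A)\le\sum_{x<y}X_{xy}$, and the error terms sum to at most $\zeta vm|A|=\delta v|A|$. ∎
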